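# Lottery Pricing for a Unit-Demand Buyer Is PSPACE-Hard at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one can maximize the revenue of a menu of lotteries offered to a single unit-demand buyer with independent item values. Exact optimization is known to be #P-hard, but that result relies on exponentially small differences in revenue and leaves room for a fully polynomial-time approximation scheme. We rule out such a scheme unless P = PSPACE. For polynomially bounded values, approximating the optimal revenue to inverse-polynomial accuracy is PSPACE-complete, even when every item has at most three possible values. Unconditionally, this accuracy can require $2^{n^{\Omega(1)}}$ lotteries for $n$ such items. With two values per item the situation changes: a $(1-\epsilon)$-optimal menu can be computed in time polynomial in the input length and $n^{\log(2/\epsilon)}$. Nevertheless we prove that exact optimization is #P-hard with two values per item, a case left open by Chen et al. This holds even when all items but one share the same high value.

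**Key words.** lottery pricing, optimal mechanism design, unit-demand buyer, hardness of approximation

**AMS subject classification.** 68Q17

## 1. Introduction

With one item for sale, revenue maximization has a simple solution [Mye81]. With several items, exact optimization is intractable even for one buyer with independent values [DDT14, CDO+22]. These lower bounds, however, concern exponentially small amounts of money. They are consistent with an algorithm that loses only an $\epsilon$ fraction of the revenue and runs in time polynomial in $1/\epsilon$ and the input length. Such an algorithm, an FPTAS, would solve the problem for most purposes.

We consider the setting of Chen, Diakonikolas, Orfanou, Paparas, Sun, and Yannakakis [CDO+22]. A seller has $n$ items, and a quasi-linear buyer wants at most one of them. Her values are independent, and their distributions are listed explicitly in the instance $I$. The seller posts a *menu* of *lotteries*, each consisting of a price and a probability of receiving each item, and the buyer takes the lottery she likes best. Let $\mathrm{Rev}(I)$ be the largest expected revenue of a menu. Two questions arise.

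- *Can a $(1-\epsilon)$ fraction of $\mathrm{Rev}(I)$ be obtained in time polynomial in $|I|$ and $1/\epsilon$?*
- *Can it be obtained with polynomially many lotteries in $n$ and $1/\epsilon$?*

Our main result answers the first question. In the promise problem GAP-REVENUE we are given an instance $I$, a rational $R$, and a positive integer $E$ *in unary* that bounds all values in $I$. We must distinguish $\mathrm{Rev}(I)\ge R+1/E$ from $\mathrm{Rev}(I)\le R$.

**Theorem 1.1.** *GAP-REVENUE is PSPACE-complete. It remains so when every distribution has support size at most 3.*

Thus the optimal revenue has no FPTAS unless P = PSPACE. Implicit descriptions of the menu do not help. Suppose that an algorithm, given $I$, $\epsilon$ and a valuation, outputs in time $\mathrm{poly}(|I|,1/\epsilon)$ the lottery that this valuation buys from a fixed $(1-\epsilon)$-optimal menu. By sampling valuations we could estimate $\mathrm{Rev}(I)$, and so BPP = PSPACE.

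The second question has a negative answer unconditionally.

**Theorem 1.2.** *There are constants $c,c'>0$ and, for infinitely many $n$, instances with $n$ items of support size at most 3 in which every $(1-n^{-c})$-optimal menu has at least $2^{n^{c'}}$ lotteries.*

Support size 3 is best possible in Theorem 1.2. It is also best possible in Theorem 1.1, unless PSPACE has quasi-polynomial-time algorithms.

**Theorem 1.3.** *If every distribution has support size at most 2, then a $(1-\epsilon)$-optimal menu with $(n+1)^{O(\log(2/\epsilon))}$ lotteries, and a $(1-\epsilon)$-approximation of $\mathrm{Rev}(I)$, can be computed in time $(n+1)^{O(\log(2/\epsilon))}\cdot\mathrm{poly}(|I|)$.*

Finally we return to exact optimization. Chen et al. prove hardness for support size 3, and give a polynomial-time algorithm for support size 2 when all items share the same high value. We show that one exceptional item is enough for hardness.

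**Theorem 1.4.** *Consider instances in which every distribution has support size 2 and all items but one share the same high value. Computing $\mathrm{Rev}(I)$ for these instances is #P-hard under Turing reductions. Unless $\mathrm{P}^{\#\mathrm P}=\mathrm{ZPP}$, no algorithm can, given such an instance and a valuation, sample the outcome of an optimal mechanism in expected polynomial time.*

This strengthens [CDO+22, Theorem 1.4] in the model as well as the support size, since that theorem excludes only algorithms that always stop in polynomial time.

### 1.1. Related work

For an explicitly listed joint distribution, an optimal menu can be found by linear programming [BCKW15]. For independent values, item pricing achieves a constant fraction of the optimum [CMS15]. Optimal item pricing is polynomial for support size 2 and NP-complete for support size 3 [CDP+18].

Kothari et al. [KMS+19] compute a $(1-\epsilon)$-optimal menu in quasi-polynomial time for every fixed $\epsilon$, and a recent preprint [NOA26] studies near-optimal auctions with menus of linear size. Our lower bounds concern the dependence on $\epsilon$, and are compatible with schemes that are polynomial for each fixed $\epsilon$.

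The closest earlier work is [CDO+22]. Besides #P-hardness, it gives an instance that needs exponentially many lotteries for *exact* optimality. For an additive buyer, Daskalakis, Deckelbaum, and Tzamos [DDT14] prove #P-hardness and point out that an FPTAS is not excluded. Liu, Liu, and Wang [LLW26] prove #P-hardness for identically distributed additive values. Also for an additive buyer, Babaioff, Gonczarowski, and Nisan [BGN17] show that accuracy $1/n$ can require exponential menu size, and Rubinstein [Rub16] proves strong NP-hardness for the restricted class of partition mechanisms.

### 1.2. Ideas behind the proofs

A reduction with an inverse-polynomial gap cannot hide its answer in a few of the exponentially many valuations, because the seller can afford to ignore them. We need a computation that tolerates errors on a small fraction of its inputs. The interactive proof for PSPACE [LFKN92, Sha92, She92] is such a computation. We write it as a linear program whose unknowns are polynomially many *functions* of the verifier's random bits $x$, each allowed to depend only on a prefix of $x$.

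The pricing instance simulates this program with three kinds of items.

- *Registers* are rarely high. The lottery bought when all registers are low gives a utility $y_g(x)$ to a buyer whose register $g$ is high, and these utilities add over sets of registers. They store the unknown functions.
- *Tests* impose the constraints. A buyer with a high test and a set $S$ of high registers obtains the larger of $\sum_{g\in S}y_g$ and a number $U$ chosen by the seller. Such a maximum appears in [CDO+22, Lemma 4.3]. We arrange that the revenue has a kink at one prescribed inequality for each test.
- *Bits* supply $x$. Their high values are interleaved with those of the registers, so that it is costly for a register to depend on bits outside its prefix.

A high bit would normally absorb the buyer's whole unit of demand. To prevent this we give each bit a third value, huge and rare, which charges the seller for the largest probability with which she allocates the item to ordinary buyers. Rare large values play related roles in [BGN17, KMS+19, LLW26].

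With only two values this device is unavailable. Only $O(\log(1/\epsilon))$ high items then matter in a typical valuation, which gives Theorem 1.3. For Theorem 1.4 we show that an optimal mechanism decides membership in a convex body over which optimization is #P-hard. Gopalan, Nisan, and Roughgarden [GNR15] used this route from optimization to membership for polytopes arising in auction theory.

**Organization.** Section 2 contains definitions and two basic facts. Theorems 1.3 and 1.4 are proved in sections 3 and 4. Section 5 gives the reduction behind Theorems 1.1 and 1.2. Membership in PSPACE is proved in Appendix A.

## 2. Preliminaries

### 2.1. Problem definitions and the standard linear program

A lottery is a pair $(q,p)$ with $q\ge0$, $\sum_iq_i\le1$ and $p\ge0$. We identify it with its utility function $\ell(v)=q\cdot v-p$. A *mechanism* assigns a lottery $\ell_v=(q(v),p(v))$ to each valuation $v$ in the support, so that $u(v)=\ell_v(v)$ satisfies $u(v)\ge0$ and
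$$u(v')\ \ge\ u(v)+q(v)\cdot(v'-v)\qquad\text{for all }v,v'.\tag{2.1}$$
Its revenue is the expectation of $p(v)=q(v)\cdot v-u(v)$. Maximizing the revenue is the *standard linear program*, and its value is $\mathrm{Rev}(I)$. A menu yields a mechanism when each valuation takes a best lottery, with the empty lottery always available and ties resolved by the seller.

Allowing negative prices would not change the optimal mechanisms. If the smallest price is negative, raising all prices by its absolute value preserves the constraints and increases the revenue.

The *odds* of a value of an item are its probability divided by the probability of the item's lowest value. For a vector $y$ we write $y(S)=\sum_{g\in S}y_g$, and we put $r^+=\max(r,0)$.

### 2.2. Two properties of mechanisms

**Lemma 2.1.** *If $v'$ is obtained from $v$ by increasing $v_i$ by $d>0$, then $d\,q_i(v)\le u(v')-u(v)\le d\,q_i(v')$.*

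*Proof.* Apply (2.1) in both directions. ∎

**Lemma 2.2.** *Fix a set of valuations containing $v$, and a lottery. Neither of the following operations changes the lottery's utility for $v$ or increases it for any valuation in the set.*

1. *If $v_i$ is the smallest value of item $i$ in the set, remove item $i$ and lower the price by $q_iv_i$.*
2. *If $v_i$ is the largest value of item $i$ in the set, put the unused probability $r$ on item $i$ and raise the price by $rv_i$.*

*Proof.* The utility of $v'$ changes by $-q_i(v_i'-v_i)$ and by $r(v'_i-v_i)$, respectively. ∎

We call the second operation *filling* the lottery with item $i$.

## 3. Approximation for distributions with support size 2

We prove Theorem 1.3. Let item $i$ have the high value $b_i$ with probability $f_i$ and the low value $a_i$ otherwise. For a deterministic item take $a_i=0$ and $f_i=1$. Order the items so that $b_1\ge\dots\ge b_n$, and identify a valuation with its set $S$ of high items.

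Put $\Lambda=\ln(4/\epsilon)$. Let $j$ be the first index with $f_1+\dots+f_j\ge\Lambda$, or $j=n$ if there is none. Let $I'$ consist of the first $j$ items. Pricing every item at its high value, or selling one item at its low value, shows that
$$\mathrm{Rev}(I')\ge\mathbb E\Big[\max_{i\in S\cap[j]}b_i\Big]\qquad\text{and}\qquad\mathrm{Rev}(I')\ge\max_{i\le j}a_i,\tag{3.1}$$
where an empty maximum is 0.

**Lemma 3.1.** $\mathrm{Rev}(I)\le(1+\epsilon/3)\,\mathrm{Rev}(I')$.

*Proof.* Assume $j<n$. Take an optimal mechanism, and fix values of the items after $j$ for which its conditional revenue is at least $\mathrm{Rev}(I)$. Remove those items from each lottery and deduct their value from its price. This preserves all utilities and lowers the price by at most $b_j$ per unit of probability removed.

If $S\cap[j]\ne\emptyset$, fill the lottery with a high item in $[j]$, which recovers the loss. The remaining event has probability at most $\epsilon/4$, so $\mathrm{Rev}(I')\ge\mathrm{Rev}(I)-\epsilon b_j/4$. Finally, $\mathrm{Rev}(I')\ge3b_j/4$ by (3.1). ∎

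Let $K=\lceil2e(\Lambda+1)\rceil$. In $I'$, the probability that at least $K$ items are high is at most $(\Lambda+1)^K/K!\le2^{-K}\le\epsilon/4$. Conditioned on the identity of the first high item, the later items are still independent, so $|S|>K$ has conditional probability at most $\epsilon/4$. By (3.1),
$$\mathbb E\Big[\mathbf 1_{|S|>K}\cdot\max_{i\le j}v_i\Big]\le\frac\epsilon2\,\mathrm{Rev}(I').$$

Now solve the standard linear program of $I'$ restricted to the at most $(n+1)^K$ valuations with $|S|\le K$. Its value is at least $(1-\epsilon/2)\mathrm{Rev}(I')\ge(1-\epsilon)\mathrm{Rev}(I)$. Prices are nonnegative, so the resulting menu earns at least this value in $I$. This proves Theorem 1.3.

## 4. Exact optimization is hard for support size 2

### 4.1. A family of instances

Let $\rho=1/(100n^2)$, $A=\rho(1+\rho)^{n-1}$ and $C=2/(\rho(1+A))$. Given $\xi\in\mathbb Q^n$ and a small $\tau>0$, define an instance with items $0,1,\dots,n$.

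- Item $g\in[n]$ has values $a_g$ and $1$, the latter with odds $\rho$. Here $a_g/(1-a_g)=A+\tau\xi_g$.
- Item $0$ has values $0$ and $1+C$, the latter with odds $\tau$.

For $S\subseteq[n]$, write $S$ and $S+0$ for the valuations with these high items. Let $Z$ be the probability of $\emptyset$, and let $R_0$ be the revenue from pricing all items at their high values. Put $d_g=1-a_g$ and $c_g=C/d_g=2/\rho+C\tau\xi_g$, and define
$$\mu_\xi(S)=\rho^{|S|}\Big(1+\sum_{g\in S}c_g-\rho\sum_{g\notin S}c_g\Big),\qquad G_\xi(y)=\min_{U\ge0}\sum_S\mu_\xi(S)\max\{y(S),U\}.$$
Note that $\sum_S\mu_\xi(S)=(1+\rho)^n$. We always take $\tau$ small enough that $a_g>0$ and that $\mu_\xi(S)>0$ for $S\ne\emptyset$.

**Lemma 4.1.** *A mechanism with $d_gq_g(\emptyset)=y_g$ for all $g\in[n]$ has revenue at most $R_0+Z\tau(\xi\cdot y-G_\xi(y))$. This bound is attained for every $y\ge0$ with $\sum_gy_g/d_g\le1$.*

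*Proof.* The valuation $\emptyset$ pays at most $\sum_g(A+\tau\xi_g)y_g$. By (2.1), a valuation $S\ne\emptyset$ pays at most $1-y(S)$. The terms involving $A$ cancel, since $\sum_S\rho^{|S|}y(S)=A\sum_gy_g$.

Put $F(S)=u(S+0)$. By Lemma 2.1, the valuation $S+0$ pays at most
$$1+C-F(S)-\sum_{g\in S}c_g\big(F(S)-F(S\setminus\{g\})\big).$$
The subtracted terms, weighted by $\rho^{|S|}$, sum to $\sum_S\mu_\xi(S)F(S)$. This is at least $G_\xi(y)$, because $F(S)\ge\max\{y(S),F(\emptyset)\}$ with equality at $\emptyset$.

For the converse, choose a minimizer $U\le y([n])\le1$ and put $F(S)=\max\{y(S),U\}$. Give $\emptyset$ the lottery with $q_g=y_g/d_g$ and utility 0. For $S\ne\emptyset$, remove the low items from this lottery and fill it with a high one. Give $S+0$ utility $F(S)$ and probabilities $q_g=(F(S)-F(S\setminus\{g\}))/d_g\le y_g/d_g$ for $g\in S$, with the remaining probability $q_0$ on item 0. All the bounds above are then tight.

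It remains to check (2.1). The lotteries of $\emptyset$ and $S$ give utility at most $y(T)$ to $T$ and $T+0$. Since $F$ is supermodular and monotone, the lottery of $S+0$ gives $T+0$ at most $F(S\cap T)\le F(T)$. If $y(S)<U$, this lottery has $q_0=1$ and gives $T$ negative utility. Otherwise $q_0\ge\sum_{g\in S\setminus T}(y_g-d_gq_g)$, so it gives $T$ utility
$$y(S)-\sum_{g\in S\setminus T}d_gq_g-(1+C)q_0\le y(S\cap T).\qquad∎$$

### 4.2. The reduction

Write $\mu$ and $G$ for $\mu_0$ and $G_0$. They do not depend on $\tau$.

**Lemma 4.2.** *It is #P-hard to evaluate $G(y)$, for positive integer vectors $y$, to an accuracy given in binary.*

*Proof.* Let $y=(w_1,\dots,w_{n-1},W)$ with $W>\max_gw_g$. The right derivative in $U$ of the expression defining $G$ is $(1+\rho)^n-\sum_{y(S)>U}\mu(S)$. We have
$$1\le(1+\rho)^n\le1.02,\qquad\mu(\{n\})\ge1.9,\qquad\sum_{|S|\ge2}\mu(S)\le3n(e^{n\rho}-1)\le0.06.$$
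Hence the minimum is at $U=W$. If $W-1>\max_gw_g$, it follows that
$$G(w,W+1)-2G(w,W)+G(w,W-1)=\sum_{S\subseteq[n-1]:\,w(S)=W}\mu(S).$$

Counting subset-sum solutions is #P-hard. By adding a large offset to all weights, we may count the solutions of each cardinality $r\ge2$ separately. The right side is then their number times a known positive rational. ∎

*Proof of Theorem 1.4.* The function $G$ is convex, positively homogeneous and nondecreasing on $\mathbb R^n$. Let
$$\mathcal K=\{\xi\ge-\mathbf 1:\ \xi\cdot y\le G(y)\text{ for all }y\ge0\}.$$
This body contains $[-1,0]^n$ and satisfies $\xi_g\le G(e_g)=2^{O(n)}$. All subgradients of $G$ belong to $\mathcal K$, so $\max_{\xi\in\mathcal K}\xi\cdot y=G(y)$ for $y\ge0$.

For a convex body with given inner and outer balls, weak optimization reduces in polynomial time to weak membership [GLS88, section 4.3]. By Lemma 4.2 it therefore suffices to solve the following problem. Given $\xi$ and a rational $\gamma>0$, correctly assert either that $\xi$ is within distance $\gamma$ of $\mathcal K$ ("inside"), or that the ball of radius $\gamma$ about $\xi$ is not contained in $\mathcal K$ ("outside").

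Answer "outside" if $\xi$ lies outside the outer ball or has a coordinate below $-1+\gamma$. Otherwise choose $\tau$, of polynomial bit length, so that
$$|G_\xi(y)-G(y)|\le\frac{\gamma}{2n}\|y\|_1\qquad\text{for all }y\ge0.$$
Sample the outcome of an optimal mechanism at $\emptyset$ once.

If an item of $[n]$ is allocated, the mechanism has $y\ne0$, and $\xi\cdot y\ge G_\xi(y)$ by Lemma 4.1. Then $\xi+(\gamma/n)\mathbf 1\notin\mathcal K$, and "outside" is correct.

If no such item is allocated, the mechanism has $\sum_gy_g/d_g<1$. By homogeneity, the maximum of $\xi\cdot y-G_\xi(y)$ over feasible $y$ must then be 0. So $\xi-(\gamma/n)\mathbf 1\in\mathcal K$, and "inside" is correct.

This procedure never errs. With an oracle for the revenue we answer "outside" exactly when $\mathrm{Rev}(I)>R_0$, which is correct for the same reasons. ∎

## 5. Hardness of approximation for support size 3

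In this section $n\ge2$ counts random bits, $x$ is uniform on $\{0,1\}^n$, and $\mathbb E$ is expectation over $x$ unless stated otherwise. Put $|x|_t=x_1+\dots+x_t$. For a function $F$ of $x$, let $\partial_iF(x)$ be its value with $x_i$ set to 1 minus its value with $x_i$ set to 0. Resampling one bit at a time gives
$$\mathbb E\big|F-\mathbb E[F\mid x_1,\dots,x_t]\big|\le\sum_{i>t}\mathbb E|\partial_iF|.\tag{5.1}$$

### 5.1. A PSPACE-hard game

A *game* is an acyclic directed graph with a start node and two sinks, accept and reject. Every non-sink is reachable from the start. Each node $a$ has a level $t(a)\in\{0,\dots,n\}$. The start has level 0, and levels do not decrease along arcs. Each non-sink is of one of two kinds.

- At a *choice node* $a$, the player picks an outgoing arc knowing $x_1,\dots,x_{t(a)}$.
- A *read node* $a$ has an index $i\le t(a)$ and two outgoing arcs labeled 0 and 1. Play follows the arc labeled $x_i$.

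Let $\mathrm{val}$ be the largest probability of reaching accept. The next lemma is essentially Shamir's theorem on logarithmic-space verifiers that may reread their random bits [Sha92].

**Lemma 5.1.** *It is PSPACE-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le1/2$.*

*Proof.* Take a quantified CNF formula with $k$ variables. Using innermost existential copies, we may assume that each variable occurs at most three times. Run Shen's protocol [She92] over a field of characteristic 2 and size $\Theta(k^2)$. It has $O(k^2)$ rounds and perfect completeness, and its error is at most $1/2$ for a suitable field size.

In each round the verifier holds one claimed field element and receives a polynomial of degree at most 3. It checks an equation involving these and at most one earlier random element. It then draws a random element and evaluates the polynomial there to obtain the next claim. At the end it evaluates the arithmetized formula, clause by clause, at earlier random elements.

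If it rereads its random bits when it needs them, this verifier uses logarithmic space. Its time-stamped configurations form a game of polynomial size, in which the level is the number of bits drawn so far. ∎

### 5.2. From games to nested programs

A *nested program* has variables $j\in[V]$, with levels $t(j)\in\{0,\dots,n\}$ and rational coefficients $\lambda_j$. It also has a list of triples $k=(k_1,k_2,k_3)$ of distinct variables. The variables $1,\dots,n$ are called *inputs* and have level $n$. An *assignment* consists of functions $z_j:\{0,1\}^n\to\mathbb R$. Put
$$\mathrm{viol}_k=\big(|z_{k_1}|+|z_{k_2}|-z_{k_3}\big)^+,$$
$$\mathrm{Obj}(z)=\sum_j\lambda_j\mathbb Ez_j+\sum_{t=1}^n\sum_{i=1}^n\mathbb E\,\partial_iz_t,\qquad \mathrm{Viol}(z)=\sum_k\mathbb E\,\mathrm{viol}_k+\sum_j\sum_{i>t(j)}\mathbb E|\partial_iz_j|.$$
The constraints do not mention the bits $x_i$. The second sum in $\mathrm{Obj}$ is what will force an assignment to read them.

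**Lemma 5.2.** *Given a game with $K$ nodes, put $\nu=1/(8K)$. In polynomial time we can compute a nested program and an integer $L$, with $L$ and all $|\lambda_j|$ at most $\mathrm{poly}(n,K)$, such that the following hold.*

1. *If $\mathrm{val}=1$, some assignment has $0\le z_j\le L$ for all $j$, $z_t=|x|_t$ for all $t\in[n]$, $\mathrm{Viol}(z)=0$ and $\mathrm{Obj}(z)=\nu/4$.*
2. *For every assignment there is a number $\eta\ge0$ with*
$$\mathrm{Obj}(z)-L\cdot\mathrm{Viol}(z)\le\nu\eta\Big(\mathrm{val}-\frac34\Big)-\sum_{t=1}^n\mathbb E\big|z_t-\eta|x|_t\big|.\tag{5.2}$$

*Proof.* We first build a system of linear equations and then convert it into triples.

*The equations.* Besides the inputs, introduce a variable $\eta$ of level 0, variables $\xi_{tr},\bar\xi_{tr}$ of level $t$ for $1\le r\le t\le n$, and for each arc $e$ a flow variable $f_e$ with the level of its tail. Require
$$\xi_{tr}+\bar\xi_{tr}=\eta,\qquad z_t=\sum_r\xi_{tr}.$$
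Require that the flow out of the start is $\eta$ and that flow is conserved at the other non-sinks. For a read node with index $i$ and arcs $e_0,e_1$, add fresh slack variables $\psi_0,\psi_1$ of level $n$ and require
$$f_{e_1}+\psi_1+z_{i-1}=z_i,\qquad f_{e_0}+\psi_0+z_i=z_{i-1}+\eta,$$
where $z_0$ is omitted. With $f_{\rm acc}$ denoting the flow into accept, let
$$\mathrm{Obj}_0=\sum_t\mathbb E\Big[\sum_i\partial_iz_t+2tz_t-\sum_r(4r-2)\xi_{tr}-\frac{t(t+1)}2\eta\Big]+\nu\,\mathbb E\Big[f_{\rm acc}-\frac34\eta\Big].$$

Call an assignment *proper* if every function is nonnegative and depends only on the bits up to its level. In particular $\eta$ is then a number. Let $\mathrm{Err}$ be the sum of the expected absolute errors of the equations, and let $\Delta=\sum_t\mathbb E|z_t-\eta|x|_t|$. We claim that proper assignments satisfy
$$\mathrm{Obj}_0\le\nu\eta(\mathrm{val}-3/4)-\Delta+\mathrm{poly}(n,K)\cdot\mathrm{Err}.\tag{5.3}$$

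If $F$ depends only on the first $t$ bits, then $\sum_i\mathbb E\,\partial_iF+2t\,\mathbb EF=4\,\mathbb E[F\cdot|x|_t]$. Also
$$\mathbb E\sum_{r\le|x|_t}(4|x|_t-4r+2)=2\,\mathbb E|x|_t^2=\frac{t(t+1)}2.$$
So, up to $\mathrm{poly}(n)\cdot\mathrm{Err}$, the $t$th term of $\mathrm{Obj}_0$ equals
$$\sum_r\mathbb E\Big[(4|x|_t-4r+2)\big(\xi_{tr}-\eta\mathbf 1_{r\le|x|_t}\big)\Big].$$
The first factor is at least 2 when $r\le|x|_t$ and at most $-2$ otherwise. We have $\xi_{tr}\ge0$, and $\xi_{tr}\le\eta$ up to the error of one equation. Thus these terms total at most $-2\Delta+\mathrm{poly}(n)\cdot\mathrm{Err}$.

Next let $P_a(x_1,\dots,x_{t(a)})\in[0,1]$ be the optimal probability of acceptance from node $a$. Let $f_e^\times$ equal $f_e$ when $e$ leaves a read node and its label disagrees with $x$, and 0 otherwise. For an arc $e$ from $a$ to $a'$, conditioning on the first $t(a)$ bits gives
$$\mathbb E[f_eP_{a'}]\le\mathbb E[f_eP_a]+\mathbb Ef_e^\times.$$
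The read equations give $\sum_e\mathbb Ef_e^\times\le K\Delta+\mathrm{Err}$. Summing over arcs and using conservation, we get $\mathbb Ef_{\rm acc}\le\eta\cdot\mathrm{val}+K\Delta+2\,\mathrm{Err}$. Since $\nu K\le1$, this proves (5.3).

*The triples.* Each equation equates two sums of variables. Represent each side $w_1+\dots+w_r$ by triples $(p_{l-1},w_l,p_l)$, where $p_0,\dots,p_r$ are fresh variables of level $n$. The two sides share their first fresh variable and their last one. Put $e_k=z_{k_3}-z_{k_1}-z_{k_2}$, and define the coefficients $\lambda_j$ by
$$\mathrm{Obj}=\mathrm{Obj}_0-L_1\sum_k\mathbb Ee_k,$$
for a number $L_1$ chosen below.

Consider an arbitrary assignment. The quantity $e_k+2\,\mathrm{viol}_k$ is at least $|e_k|$, and at least the negative part of each of the three variables of $k$. Let $D=\sum_k\mathbb E[e_k+2\,\mathrm{viol}_k]$. Then $\mathrm{Err}\le D$.

Every variable occurs in a triple. By (5.1), replacing each $z_j$ by $\mathbb E[z_j^+\mid x_1,\dots,x_{t(j)}]$ therefore changes it by at most $D+\mathrm{Viol}$ in expected absolute value. The result is proper. Applying (5.3) to it, we obtain a number $\eta\ge0$ such that $\mathrm{Obj}_0(z)$ is at most the right side of (5.2) plus $L_1(D+\mathrm{Viol})$, for a suitable $L_1=\mathrm{poly}(n,K)$. This gives (5.2) for every $L\ge3L_1$.

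For part 1, set $\eta=1$, $z_t=|x|_t$ and $\xi_{tr}=\mathbf 1_{r\le|x|_t}$. Let $f_e$ indicate that a fixed optimal strategy uses $e$. Set every $p_0$ to 0, and determine the remaining variables from the equations and from $e_k=0$. All values are nonnegative and polynomially bounded. ∎

### 5.3. The instance

Fix a program from Lemma 5.2. Let the integer $M$ bound $n$, $V$, $L$, $1/\nu$, all $|\lambda_j|$ and the number of triples. Put $\delta=M^{-C_0}$ for a sufficiently large absolute constant $C_0$. The notation $\tilde O(\cdot)$ hides a factor $M^{O(1)}$ whose exponent does not depend on $C_0$. Set
$$\rho=\delta^2,\qquad\tau=\delta^8,\qquad\kappa=\delta^{12},\qquad s=\delta^{13},\qquad H=\delta^{-29},$$
$$b=1-2n\kappa,\qquad\pi=\frac{\rho s}{b-s},\qquad\sigma=\frac{\pi}{2n}.$$

The items are as follows. The parameters $a_g$, $D_k$ and $c_i$ are fixed afterwards.

- **Registers.** Each variable $j$ has two registers, $j^+$ and $j^-$. Both have level $t(j)$, except that $j^-$ has level 0 when $j$ is an input. Register $g$ has low value $a_g$ and, with odds $\rho$, high value $b_g=1-2t(g)\kappa$. If $j$ is an input we call $j^+$ a *probe*. A probe has high value $b$, and also a middle value $b-s$ with odds $\pi$.
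- **Tests.** Each triple $k$ has an item with low value 0, middle value $1-s$ with odds $sD_k/(1-s)$, and high value 1 with odds $\tau$.
- **Bits.** Item $i\in[n]$ has value $H$ with probability $c_i/H$. Otherwise it is equally likely to have value $\beta_i=1-(2i-1)\kappa$, meaning $x_i=1$, or $\alpha_i=\beta_i/(n+1)$, meaning $x_i=0$.

Every support has size at most 3. Note that $\beta_i>b_g$ for $i\le t(g)$, while $b_g-\beta_i\ge\kappa$ for $i>t(g)$.

A *state* $\omega$ specifies the values of the registers and tests. Its probability is $Zw(\omega)$, where $w(\omega)$ is the product of the odds and $Z\in[1/2,1]$ is the probability of the all-low state $\emptyset$. We write $S$ for the state in which the registers in $S$ are high and everything else is low, and $k+S$ when test $k$ is also high. We omit braces around single registers. We write $\hat g$ or $\hat k$ for a state with one middle value and everything else low.

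The states $\emptyset$, $\hat g$ and $\hat k$ are *idle*. Let $\mathrm{top}(\omega)$ be 0 for idle states and the largest value in $\omega$ otherwise. A valuation is *light* if no bit has value $H$. Light valuations are pairs $(\omega,x)$.

**Labels.** Let $Q=4V^3$, and give both registers of $j$ the label $B_{j^\pm}=Q^3+Q^2j^3+Qj^2+j$. For a triple $k$ put $S_k=\{k_1^-,k_2^-,k_3^+\}$.

Sets of at most two registers have total label below $B(S_k)$, and sets of at least four have total label above it. The first three power sums determine a multiset of size three. Hence $B(S)=B(S_k)$ exactly when $S$ consists of one register of each of $k_1,k_2,k_3$. Define
$$\mathcal D_k=\{S:B(S)<B(S_k)\}\cup\{S:B(S)=B(S_k),\ k_3^-\in S\},$$
and let $\mathcal U_k$ consist of all other sets of registers.

**The remaining parameters.** For a state of the form $S$ or $k+S$, let $\tilde w(\omega)=w(\omega)$ if at most one item is high, and $\tilde w(\omega)=(1-20s)w(\omega)$ otherwise. The withheld fraction $20s$ will absorb some small terms in the analysis. Put
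$$D_k=\sum_{S\in\mathcal D_k}\tilde w(k+S),$$
$$A_{g}=\sum_{S\ni g}\tilde w(S)+\sum_k\sum_{S\in\mathcal U_k,\ S\ni g}\tilde w(k+S)\ \pm\ \sigma\lambda_j\qquad\text{for }g=j^\pm.\tag{5.4}$$
Then $0<A_g\le2\rho$ and $w(\hat k)\le2s\tau$. Choose $a_g$ so that $a_g/d_g=A_g$, where $d_g=b_g-a_g$. Finally put
$$c_i=\tfrac12\,\mathbb E_\omega\big[(\beta_i-\mathrm{top}(\omega))^+\big],\qquad R_0=\mathbb E_\omega[\mathrm{top}(\omega)]+\sum_ic_i.$$

All these numbers are computable in polynomial time. Indeed, sets in $\mathcal D_k$ have size at most 3, unrestricted sums over $S$ have product formulas, and $\mathrm{top}$ is a maximum of independent variables except on the polynomially many idle states.

### 5.4. An upper bound for all mechanisms

Given a mechanism, put $y_g(x)=d_gq_g(\emptyset,x)$ and $z_j=y_{j^+}-y_{j^-}$.

**Lemma 5.3.** *The revenue of the mechanism is at most*
$$R_0+Z\sigma\big(\mathrm{Obj}(z)-L\cdot\mathrm{Viol}(z)\big)+\tilde O(\delta^{29}).$$

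*Proof.* We bound the payments of each kind of valuation in turn and then add the bounds.

*Valuations that are not light.* Let $m_i$ be the largest probability of bit $i$ in the lottery of a light valuation. Such lotteries cost at most 1. A valuation in which only bit $i$ has value $H$ therefore has utility at least $Hm_i-1$, and pays at most $H(1-m_i)+1$. Two or more bits have value $H$ with probability at most $n^2/H^2$. These valuations together contribute at most $\sum_ic_i(1-m_i)+\tilde O(1/H)$.

For a state $\omega$ define
$$\Phi(\omega)=\mathbb E\Big[p(\omega,x)-\mathrm{top}(\omega)-\sum_ix_i(\beta_i-\mathrm{top}(\omega))^+m_i\Big].\tag{5.5}$$
By the choice of $c_i$, the terms in $m_i$ cancel, and the revenue is at most
$$R_0+Z\sum_\omega w(\omega)\Phi(\omega)+\tilde O(\delta^{29}).\tag{5.6}$$
From now on we suppress the argument $x$.

*Non-idle states.* Since the allocation probabilities sum to at most 1, every non-idle state satisfies
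$$\Phi(\omega)\le-\mathbb Eu(\omega).\tag{5.7}$$

For a single register $g$ we may subtract a further $\kappa\sum_{i>t(g)}\mathbb E[x_iq_i(g)]$. By Lemma 2.1 this is at least $\frac\kappa2\sum_{i>t(g)}\mathbb E\,\partial_iu(g)$. We have $u(g)\ge y_g$ by (2.1), and $\partial_iu(g)\ge0$, so
$$\mathbb E|\partial_iy_g|\le\mathbb E\,\partial_iu(g)+2\,\mathbb E[u(g)-y_g].$$
As $n\kappa\le1$, we conclude that
$$\rho\,\Phi(g)\le-\rho\,\mathbb Ey_g-\frac{\rho\kappa}2\sum_{i>t(g)}\mathbb E|\partial_iy_g|.\tag{5.8}$$

*The all-low state and the middle values of tests.* Let $J(F)=\frac1{2n}\sum_i\mathbb E\,\partial_iF$. For $F\ge0$ we have $|J(F)|\le\mathbb EF$. Since $\beta_i-\alpha_i=n\alpha_i$, Lemma 2.1 bounds the value obtained from bits with $x_i=0$:
$$\mathbb E\sum_i(1-x_i)\alpha_iq_i(\omega)\le J(u(\omega))\le\mathbb Eu(\omega).\tag{5.9}$$
Consequently
$$\Phi(\emptyset)\le\sum_gA_g\mathbb Ey_g.\tag{5.10}$$

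For a test $k$ put $U_k=s\,q_k(\hat k)$. By (2.1), $a_gq_g(\hat k)\le A_gu(k+g)$. With (5.9) this gives
$$w(\hat k)\Phi(\hat k)\le D_k\mathbb EU_k+4s\sum_gw(k+g)\,\mathbb Eu(k+g).\tag{5.11}$$

*Probes.* Let $g$ be a probe, and put $y'_g=(1-s/d_g)y_g$. By (2.1),
$$u(\hat g)\ge y_g',\qquad u(g)\ge u(\hat g)+s\,q_g(\hat g),\qquad a_{g'}q_{g'}(\hat g)\le2\rho\,u(\{g,g'\})\quad(g'\ne g).$$
Since $\pi(b-s)=\rho s$, the terms in $q_g(\hat g)$ cancel when we add the states $\hat g$ and $g$. By (5.7) and the first inequality in (5.9),
$$\pi\Phi(\hat g)+\rho\Phi(g)\le-(\rho+\pi)\mathbb Eu(\hat g)+\pi J(u(\hat g))+2\pi\rho\sum_{g'\ne g}\mathbb Eu(\{g,g'\}).$$

We may replace $u(\hat g)$ by $y'_g$ on the right, because their difference $F$ is nonnegative and so $J(F)\le\mathbb EF$. Direct calculation gives $(\rho+\pi)y'_g=(\rho-\pi A_g)y_g$. Moreover $J(y'_g)\le J(y_g)+\rho\,\mathbb Ey_g$, $y_g\le u(\{g,g'\})$ and $\pi\le2\rho s$. Therefore
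$$\pi\Phi(\hat g)+\rho\Phi(g)\le-\rho\,\mathbb Ey_g+\sigma\sum_i\mathbb E\,\partial_iy_g+10s\sum_{g'\ne g}w(\{g,g'\})\,\mathbb Eu(\{g,g'\}).\tag{5.12}$$

*Adding the bounds.* Use (5.12) for probes, (5.8) for the other single registers, and (5.7) for the remaining non-idle states. The last terms of (5.11) and (5.12) use at most a $20s$ fraction of the weight of any state with two high items. After absorbing them, we retain at least the weights $\tilde w$ on the states $S$ and $k+S$. We discard all other nonpositive terms.

By (2.1), $u(S)\ge y(S)$ and $u(k+S)\ge\max\{U_k,y(S)\}$. Test $k$ therefore contributes at most the expectation of
$$\begin{aligned}&D_kU_k-\sum_S\tilde w(k+S)\max\{U_k,y(S)\}\\&\quad=-\sum_{S\in\mathcal U_k}\tilde w(k+S)\Big(y(S)+(U_k-y(S))^+\Big)-\sum_{S\in\mathcal D_k}\tilde w(k+S)\,(y(S)-U_k)^+.\end{aligned}\tag{5.13}$$

For a fixed $x$, let $S'\in\mathcal D_k$ consist of $k_3^-$ and, for each of $k_1,k_2$, the register with the larger $y$. Let $S''\in\mathcal U_k$ consist of $k_3^+$ and the two registers with the smaller $y$. Then
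$$y(S')-y(S'')=|z_{k_1}|+|z_{k_2}|-z_{k_3}.$$
Whatever $U_k$ is, the weighted positive parts in (5.13) thus total at least $\frac12\tau\rho^3\,\mathrm{viol}_k$.

By (5.4), all terms proportional to $\mathbb Ey_g$ cancel except $\sigma\sum_j\lambda_j\mathbb Ez_j$. We are left with
$$\begin{aligned}\sum_\omega w(\omega)\Phi(\omega)\le{}&\sigma\Big(\sum_j\lambda_j\mathbb Ez_j+\sum_{t\le n}\sum_i\mathbb E\,\partial_iy_{t^+}\Big)\\&-\frac{\tau\rho^3}2\sum_k\mathbb E\,\mathrm{viol}_k-\frac{\rho\kappa}2\sum_g\sum_{i>t(g)}\mathbb E|\partial_iy_g|.\end{aligned}$$
Here $\tau\rho^3=\rho\kappa=\delta^{14}$, whereas $\sigma L=\tilde O(\delta^{15})$. The last double sum bounds the second part of $\mathrm{Viol}(z)$. It also bounds the error of replacing $y_{t^+}$ by $z_t$, because $t^-$ has level 0. So the right side is at most $\sigma(\mathrm{Obj}(z)-L\cdot\mathrm{Viol}(z))$, and (5.6) completes the proof. ∎

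### 5.5. A menu from a winning strategy

**Lemma 5.4.** *There is an explicitly computable $h\ge s/M^{O(1)}$ such that, if $\mathrm{val}=1$, some menu has revenue at least $R_0+Z\sigma h\nu/4-\tilde O(\delta^{29})$.*

*Proof.* Let $z$ be the assignment in part 1 of Lemma 5.2. Put $\Lambda=4VL(n+1)$ and $h=s/\big(2\Lambda(1+\sum_gB_g)\big)$, and define
$$y_{j^-}=h\big(\Lambda B_{j^-}+L|x|_{t(j^-)}\big),\qquad y_{j^+}=y_{j^-}+hz_j,\qquad U_k=y(S_k).$$
Each $y_g$ is nondecreasing in $x$ and depends only on the first $t(g)$ bits. Also $\sum_gy_g\le s/2$.

By the choice of $\Lambda$, $B(S)<B(S')$ implies $y(S)<y(S')$. Together with $z\ge0$ and $\mathrm{viol}_k=0$, this gives
$$y(S)\le U_k\ \text{ for }S\in\mathcal D_k,\qquad y(S)\ge U_k\ \text{ for }S\in\mathcal U_k.\tag{5.14}$$

*Basic lotteries.* Let $m=2s$ and $T_x(v)=m\sum_ix_i(v_i-\beta_i)$. For every $x$, every test $k$ and every probe $g=t^+$, offer the lotteries with utility functions
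$$\begin{aligned}\ell_x(v)&=\sum_{g'}y_{g'}(x)\frac{v_{g'}-a_{g'}}{d_{g'}}+T_x(v),\\ \ell_{k,x}(v)&=U_k(x)\frac{v_k-1+s}{s}+T_x(v),\\ \ell_{g,x}(v)&=\Big(1-\frac s{d_g}\Big)\Big(y_g(x)+h\sum_{i\le t,\ x_i=0}\frac{v_i-\alpha_i}{\beta_i-\alpha_i}\Big)+m(v_g-b+s)+T_x(v).\end{aligned}$$
These are valid lotteries, and they allocate each bit with probability at most $m$.

Consider a light valuation $(\omega,x)$. If $x'\not\le x$, every lottery indexed by $x'$ has negative utility, since $T_{x'}\le-s$ and its other terms total less than $s$. If $x'\le x$, monotonicity shows that a lottery indexed by $x'$ is no better than the best one indexed by $x$. For $\ell_{g,x'}$ we use here that $y_g$ is a constant plus $h|x|_t$.

Among the lotteries indexed by $x$, the utility of $\ell_x$ is nonnegative. The lottery $\ell_{k,x}$ can beat it only when $k$ is high, and then gives $U_k$. The lottery $\ell_{g,x}$ can beat it only when $g$ is high, and then gives $y'_g+ms\in[y_g,y_g+ms]$, where again $y'_g=(1-s/d_g)y_g$.

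It follows that $\ell_x$, $\ell_{k,x}$ and $\ell_{g,x}$ are best choices in the idle states $\emptyset$, $\hat k$ and $\hat g$, and we assign them there. The best utilities in the states $S$ and $k+S$ are $y(S)$ and $\max\{U_k,y(S)\}$, up to an additive $ms$. All light utilities are at most $s$.

*Filled lotteries.* In a state with a high register or test, take a best basic lottery and remove all items that are at their lowest value. Fill it with the most valuable high register or test. For a single register $g$ that is not a probe, start from $\ell_{x'}$, where $x'$ is $x$ with the bits after $t(g)$ set to 0. This is a best choice, since $y_g(x')=y_g(x)$.

By Lemma 2.2, adding these lotteries changes no light valuation's best utility, and each is a best choice for the valuation it was made for. The remaining light valuations take any best lottery.

*Valuations that are not light.* Offer each bit outright at price $H(1-m)-2$. No light valuation wants it. A valuation in which only that bit has value $H$ buys it, since other lotteries give utility at most $Hm+1$. Hence the revenue is at least
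$$R_0+Z\sum_\omega w(\omega)\Phi(\omega)-\tilde O(\delta^{29}),$$
where $\Phi$ is defined by (5.5) with every $m_i$ replaced by $m$.

*The revenue.* Direct substitution gives
$$\Phi(\emptyset)=\sum_gA_g\mathbb Ey_g,\qquad w(\hat k)\Phi(\hat k)=D_k\mathbb EU_k,$$
and $\Phi(g)=-\mathbb Ey_g$ for a register that is not a probe. For a probe,
$$\pi\Phi(\hat g)+\rho\Phi(g)=-(\rho+\pi)\mathbb Ey'_g+\pi J(y'_g)=-\rho\,\mathbb Ey_g+\sigma\sum_i\mathbb E\,\partial_iy_g\pm\tilde O(\delta^{30}).$$

For the other states of the forms $S$ and $k+S$, we replace $w\Phi$ by $-\tilde w(S)\,\mathbb Ey(S)$ and $-\tilde w(k+S)\,\mathbb E\max\{U_k,y(S)\}$, respectively. For all remaining states we replace it by 0. The errors are as follows.

- The states without middle values that have not yet been treated have total weight $\tilde O(\rho^2)$. Their lotteries put probability $\tilde O(s)$ on items whose value differs from $\mathrm{top}(\omega)$, and the difference is $\tilde O(\kappa)$. Replacing $\Phi$ by $-\mathbb Eu$ on them costs $\tilde O(\rho^2\kappa s)=\tilde O(\delta^{29})$.
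- The additive $ms$ in the utilities and the change from $w$ to $\tilde w$ cost $\tilde O(\rho^2s^2)=\tilde O(\delta^{30})$.
- Ignoring the utility in states with at least two high tests costs $\tilde O(\tau^2s)=\tilde O(\delta^{29})$.
- States with both a middle and a high value have weight $\tilde O(\rho^2s)$ and pay $1-\tilde O(\kappa)$. They cost $\tilde O(\delta^{29})$.
- States with at least two middle values and no high value have weight $\tilde O(\rho^2s^2)$. They cost $\tilde O(\delta^{30})$.

By (5.14), the positive parts in (5.13) vanish. The cancellation from (5.4) therefore gives
$$\sum_\omega w(\omega)\Phi(\omega)\ge\sigma h\,\mathrm{Obj}(z)-\tilde O(\delta^{29}).$$
Since $\mathrm{Obj}(z)=\nu/4$, the lemma follows. ∎

### 5.6. Proofs of Theorems 1.1 and 1.2

Let $\Gamma=Z\sigma h\nu/4\ge\delta^{28}/M^{O(1)}$. Fix $C_0$ large enough that the errors in Lemmas 5.3 and 5.4 are at most $\Gamma/4$. Put $R=R_0+\Gamma/4$ and $E=\lceil\max\{H,2/\Gamma\}\rceil=M^{O(1)}$.

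*Proof of Theorem 1.1.* If $\mathrm{val}=1$, then $\mathrm{Rev}(I)\ge R_0+3\Gamma/4\ge R+1/E$ by Lemma 5.4. If $\mathrm{val}\le1/2$, the right side of (5.2) is nonpositive, so $\mathrm{Rev}(I)\le R$ by Lemma 5.3. Hardness follows from Lemma 5.1. Membership is proved in Appendix A. ∎

*Proof of Theorem 1.2.* Apply the construction to the game on $n$ bits that accepts immediately. The instance has $\mathrm{poly}(n)$ items, and $E=\mathrm{poly}(n)$. Since $\mathrm{Rev}(I)\le E$, a $(1-1/(2E^2))$-optimal menu earns more than $R$. By Lemma 5.3, the right side of (5.2) is positive for its assignment $z$. Hence $\eta>0$ and
$$\sum_t\mathbb E\big|z_t-\eta|x|_t\big|<\eta/32.$$

By Markov's inequality, for at least half of all $x$, rounding $z_t(x)/\eta$ to the nearest integer gives $|x|_t$ for every $t$. But $z(x)$ is determined by the lottery bought at $(\emptyset,x)$. These $x$ therefore buy distinct lotteries, and there are at least $2^{n-1}$ of them. ∎

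## 6. Conclusions

For a unit-demand buyer with independent values, both computational hardness and exponential menu size persist at inverse-polynomial accuracy once items have three possible values. With two values, exact optimization is #P-hard, but inverse-polynomial accuracy is achievable in quasi-polynomial time. We do not know whether that case has an FPTAS.

## Appendix A. Membership in PSPACE

We use Young's algorithm for mixed packing and covering [You01]. Given nonnegative data $P,C,r,r'$ and $\delta>0$, it either correctly reports that $Pz\le r$, $Cz\ge r'$, $z\ge0$ is infeasible, or finds $z\ge0$ with $Pz\le(1+\delta)r$ and $Cz\ge r'$. Its parallel running time is polynomial in $1/\delta$ and the logarithm of the size of the system. As in Ito [Ito10], it can therefore be simulated in polynomial space on an exponentially large system with efficiently computable entries, provided $1/\delta$ is polynomial.

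Assume $0\le R\le E$, since otherwise the problem is trivial. Add the constraint "revenue at least $R+1/E$" to the standard linear program, written in the variables $q_i(v)$ and $p(v)/E$. These variables lie in $[0,1]$, and the absolute coefficients of each constraint sum to $\mathrm{poly}(n,E)$.

For every variable $z$ introduce $\bar z\ge0$, with $z+\bar z\le1$ and $z+\bar z\ge1$. Write every original constraint as an upper bound, and substitute $\bar z-1$ for $-z$ in its negative terms. If a right side becomes negative, the system is infeasible. Otherwise we obtain a mixed packing and covering system. If Young's algorithm reports infeasibility, then $\mathrm{Rev}(I)<R+1/E$.

Suppose instead that it finds a solution. After scaling the allocations down slightly, we have valid lotteries that violate the remaining constraints by at most $\delta'=\mathrm{poly}(n,E)\cdot\delta$. We apply the standard discounting argument and offer them with all prices multiplied by $1-\gamma$. A buyer who was assigned price $p$ chooses a lottery whose original price $p'$ satisfies $\gamma p'\ge\gamma p-\delta'$. The revenue is thus at least
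$$(1-\gamma)\big(R+1/E-\delta'-\delta'/\gamma\big).$$
This exceeds $R$ for $\gamma=1/(8E^2)$ and $\delta'\le\gamma/(8E)$. So the two cases of GAP-REVENUE can be distinguished in polynomial space. ∎
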